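\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\E}{{\bf E}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\Dind}{D_{\rm ind}}
\newcommand{\Dcrp}{D_{\rm crp}}

\begin{document}

\title{Random Partitions with Almost Independent Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The increments of a partition of $[n]=\{1,\ldots,n\}$ record which elements come first in their blocks. Nacu showed that a partially exchangeable law can be recovered from the law of its increments, and that independent increments characterize the Chinese Restaurant Process among exchangeable partitions. We determine how much error these two theorems tolerate. The total variation distance between two exchangeable partitions of $[n]$ is at most $4^n$ times the distance between their increments, and the best constant is $4^{n-o(n)}$. For fixed $\rho>1$, having increments within $\rho^{-n}$ of an independent sequence forces an exchangeable partition of $[n]$ to be within $o(1)$ of a Chinese Restaurant Process if and only if $\rho\ge4$. The examples for $\rho<4$ are built from powers of the Vandermonde determinant.
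\end{abstract}

\section{Introduction}

When individuals are sampled one at a time and sorted into species, the times at which new species appear form a very short summary of the resulting partition. Nacu~\cite{N} discovered that, under a symmetry assumption, this summary loses nothing at the level of distributions. We ask what remains of this when its distribution is known only approximately. For background on random partitions see~\cite{JP2}.

\begin{Definition}
The {\bf shape} of a partition of $[n]$ is the multiset of its block sizes. A probability law, or a signed measure, on partitions of $[n]$ is {\bf exchangeable} if the mass of a partition is a function of its shape. It is {\bf partially exchangeable}~\cite{JP1} if this mass is a function of the list of block sizes, with the blocks ordered by their minima.
\end{Definition}

\begin{Definition}
The {\bf increments} $X_1,\ldots,X_n$ of a partition are the indicators of the events that $1,\ldots,n$ are minima of blocks. Their sum $K$ is the number of blocks. For a signed measure $\nu$ on partitions, $T\nu$ denotes its image under the map $(X_1,\ldots,X_n)$.
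\end{Definition}

Throughout, $n\ge2$. We write $\|\nu\|$ for the sum of the absolute values of the masses of $\nu$, and $\tv(P,P')=\|P-P'\|/2$ for the total variation distance.

The first theorem of~\cite{N} says that $T$ is injective on partially exchangeable laws. Hence there is a smallest constant $C_n$ such that
\begin{equation}\label{Cn}
\tv(P,P')\le C_n\,\tv(TP,TP')
\end{equation}
for all exchangeable laws $P,P'$ on partitions of $[n]$. Direct use of the triangular system in~\cite{N} gives a superexponential bound, and for partially exchangeable laws the best constant really is superexponential (Proposition~\ref{pe}). Full symmetry changes the answer:

\begin{Theorem}\label{main}
For every $n\ge2$ we have $C_n\le4^n$, and $C_n^{1/n}\to4$. More precisely, there are absolute constants $c,c'>0$ such that for all large $n$
$$4^n\exp\big(-c'\sqrt{n\log n}\,\big)\le C_n\le 4^n\exp\big(-c\,n^{1/3}(\log n)^{-4/3}\big).$$
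\end{Theorem}

The second theorem of~\cite{N} concerns the following family.

\begin{Definition}
For $0<\theta<\infty$, the {\bf Chinese Restaurant Process} is the exchangeable law $P_\theta$ under which a shape $\lambda$ with $c_i$ parts of size $i$ has probability $w(\lambda)/Z_n$, where
\begin{equation}\label{ewens}
w(\lambda)=\prod_i\frac{(\theta/i)^{c_i}}{c_i!},\qquad Z_n=\frac{\theta(\theta+1)\cdots(\theta+n-1)}{n!}.
\end{equation}
The limits $P_0$ and $P_\infty$ are concentrated on $K=1$ and $K=n$.
\end{Definition}

Formula~(\ref{ewens}) is the Ewens sampling formula. Under $P_\theta$ the increments are independent, with $\E X_i=\theta/(\theta+i-1)$ for $i\ge2$. Answering a question of Pitman, Nacu proved that no other exchangeable law has independent increments. To measure the stability of this statement, put
$$\Dcrp(P)=\inf_{0\le\theta\le\infty}\tv(P,P_\theta),\qquad \Dind(P)=\min_Q\tv(TP,Q),$$
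where $Q$ ranges over the product laws on $\{0,1\}^n$.

Theorem~\ref{main} only bounds a ratio of distances from below, so it does not provide a law at a fixed positive distance from the Chinese Restaurant Process. Our main example does.

\begin{Theorem}\label{example}
Fix $0<\theta<\infty$, $1<\rho<4$ and $0<\alpha<1$. There is $\delta=\delta(\theta,\rho,\alpha)>0$ such that for all large $n$ some exchangeable law $P$ on partitions of $[n]$ has the following properties:
\begin{itemize}
\item[(i)] $|TP(x)-TP_\theta(x)|\le\rho^{-n}\,TP_\theta(x)$ for every $x\in\{0,1\}^n$.
\item[(ii)] On every subset of $[n]$ with at most $\alpha n$ elements, $P$ and $P_\theta$ induce the same random partition.
\item[(iii)] $\Dcrp(P)\ge\delta$.
\end{itemize}
\end{Theorem}

The range of $\rho$ cannot be enlarged:

\begin{Theorem}\label{stable}
Every exchangeable law $P$ on partitions of $[n]$ satisfies
\begin{equation}\label{stab}
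\Dcrp(P)^2\le146\,n^7\,C_n\,\Dind(P).
\end{equation}
For fixed $\rho>1$, the supremum of $\Dcrp(P)$ over the exchangeable laws on partitions of $[n]$ with $\Dind(P)\le\rho^{-n}$ tends to $0$ as $n\to\infty$ if and only if $\rho\ge4$.
\end{Theorem}

So independence in Nacu's characterization can be relaxed up to an error $4^{-n}$, and by no larger exponential. In Section~\ref{more} we show that with a small enough exponential rate the examples can be made almost singular to every $P_\theta$. We also bound the number of observations needed to test for $P_\theta$ from the increments. \\

Nacu's first theorem was extended by Gnedin~\cite{G1} to constrained exchangeable partitions, and is discussed in terms of simplices of laws in~\cite{G2}. Griffiths and Span\`o~\cite{GS} describe the frequencies of a Gibbs partition given its increments. Young~\cite{Y} characterizes the Ewens formula by independence in a different binary coding. These results are exact identities and uniqueness theorems. We know of no earlier estimate for $C_n$, or stability result for the characterization by increments.

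Our starting point is a generating function from~\cite{N}. We use it to attach a symmetric polynomial to an exchangeable measure, so that the partition and its increments become two expansions of that polynomial. The number $4$ then appears as the ratio of the logarithmic capacities of the unit circle and of $[0,1]$. The analytic tools are classical and are credited where they are used.

Two points remain open. We have not found the exact order of the correction term in Theorem~\ref{main}. Also, the laws in Theorem~\ref{example} are exchangeable on $[n]$, and we do not claim that they extend to exchangeable partitions of ${\bf N}$.

\section{Proof of Theorem~\ref{main}}

Let $S_{n,k}$ be the set of $k$-tuples of positive integers with sum $n$. For $\bb\in S_{n,k}$ we abbreviate $z^{\bb-1}=\prod_jz_j^{b_j-1}$ and $(\bb-1)!=\prod_j(b_j-1)!$. For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients.

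Let $\nu$ be a signed exchangeable measure carried by the partitions of $[n]$ with $k$ blocks, and let $p(\bb)$ be the mass of one partition with block sizes $\bb$. If the blocks are put in uniformly random order, the list of sizes $\bb$ receives the mass
$$m(\bb)=\frac{n!}{k!\,b_1!\cdots b_k!}\,p(\bb).$$
Define
\begin{equation}\label{Gf}
G(z)=\sum_{\bb\in S_{n,k}}m(\bb)\,z_1^{b_1}\cdots z_k^{b_k},\qquad
f(z)=\partial_1\cdots\partial_kG(z)=\frac{n!}{k!}\sum_{\bb\in S_{n,k}}p(\bb)\frac{z^{\bb-1}}{(\bb-1)!}.
\end{equation}
Then $\|\nu\|=|G|_1$. Every real symmetric polynomial $f$ in $k$ variables that is homogeneous of degree $n-k$ comes from exactly one $\nu$.

To see the increments, substitute $z_j=y_j+\cdots+y_k$. This has Jacobian $1$ and maps the simplex $\Sigma=\{y:y_j\ge0,\ \sum y_j\le1\}$ onto $\{1\ge z_1\ge\cdots\ge z_k\ge0\}$. Let $f^\sharp(y)$ be obtained by expanding $f$ in the variables $y$ and replacing each coefficient by its absolute value.

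\begin{Lemma}\label{dict}
We have
$$\|T\nu\|=k!\int_\Sigma f^\sharp(y)\,dy\ \ge\ \int_{[0,1]^k}|f(z)|\,dz.$$
If all coefficients of $f$ in the variables $y$ are nonnegative, then $T\nu\ge0$ and equality holds.
\end{Lemma}

\begin{proof}
As in~\cite{N}, encode a sequence of increments with ones at $1=a_1<\cdots<a_k$ by the tuple $\bd\in S_{n,k}$ with $d_j=a_{j+1}-a_j$, where $a_{k+1}=n+1$. Let $q(\bd)$ be its mass under $T\nu$. Let $r(\bd;\bb)$ count the partitions with increments $\bd$ and with block sizes $\bb$ in order of minima. Each element strictly between $a_j$ and $a_{j+1}$ may join any of the first $j$ blocks. With $s_j=x_1+\cdots+x_j$, this gives Nacu's identities
\begin{equation}\label{nacu}
q(\bd)=\sum_\bb r(\bd;\bb)\,p(\bb),\qquad s^{\bd-1}=\sum_\bb r(\bd;\bb)\,x^{\bb-1}.
\end{equation}
Now $\sum x_jz_j=\sum y_js_j$. Exponentiating and comparing the coefficients of $x^{\bb-1}$, we get
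$$\frac{z^{\bb-1}}{(\bb-1)!}=\sum_\bd r(\bd;\bb)\frac{y^{\bd-1}}{(\bd-1)!},
\qquad\text{hence}\qquad
f=\frac{n!}{k!}\sum_\bd q(\bd)\frac{y^{\bd-1}}{(\bd-1)!}.$$
Dirichlet's integral $\int_\Sigma y^{\bd-1}dy=(\bd-1)!/n!$ gives the formula for $\|T\nu\|$. The rest follows from $f^\sharp\ge|f|$ on $\Sigma$ and the symmetry of $f$.
\end{proof}

For instance, take $n=4$ and $f=6(z_1-z_2)^2=6y_1^2$. Then $\nu$ gives mass $4$ to the shape $(3,1)$ and mass $-3$ to the shape $(2,2)$, while $T\nu$ is the unit mass at $(1,0,0,1)$. This cancellation is the source of our lower bounds.

For the upper bounds we need Hardy's inequality~\cite{D}, with the small gain that is available in bounded degree. Let $H_n$ be the operator norm of the matrix $(1/(i+j+1))_{0\le i,j<n}$. Hilbert's inequality says that $H_n\le\pi$. The gain below is a weak form of a result of de Bruijn and Wilf~\cite{BW}, and we include a proof. Let $\sigma$ be the uniform probability on $[0,2\pi)^k$, and write $e^{it}=(e^{it_1},\ldots,e^{it_k})$.

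\begin{Lemma}\label{hardy}
With $\nu$ and $f$ as above, $\|\nu\|\le H_n^k\int|f(e^{it})|\,d\sigma(t)$. Moreover, $H_n\le\pi-(\log n)^{-2}$ for all large $n$.
\end{Lemma}

\begin{proof}
Let $g=\sum_{j<n}a_jz^j$ be a polynomial in one variable. Riesz factorization gives $g=g_1g_2$ with $g_1,g_2$ in the Hardy space $H^2$ and $\|g_1\|_2^2=\|g_2\|_2^2=\|g\|_1$, where the norms are taken on the circle. Expressing $a_j$ through the coefficients of $g_1$ and $g_2$, we find $\sum|a_j|/(j+1)\le H_n\|g\|_1$. Apply this in each of the $k$ variables in turn. The coefficient of $z^{\bb-1}$ in $f$ is $m(\bb)\prod b_j$, so the first claim follows.

For the second, let $\beta=1/\log n\le1/4$ and
$$\psi(x)=x^{-1/2}\big(1-\tfrac12(x/n)^\beta\big).$$
On $(0,n]$ the function $\psi$ is positive, decreasing and convex. Hence so is $y\mapsto\psi(y)/(x+y)$, whose value at the midpoint of a unit interval is therefore at most its integral over that interval. Also, $\psi\ge0$ up to $Y=n^{1+\log2}$, and $|\psi(y)|\le y^{-1/2}(y/Y)^\beta$ for $y>Y$. For $1/2\le x\le n$ we obtain
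\begin{align*}
\sum_{j=0}^{n-1}\frac{\psi(j+1/2)}{x+j+1/2}
&\le\int_0^\infty\frac{\psi(y)}{x+y}\,dy+4Y^{-1/2}\\
&=\pi\psi(x)-\frac\pi2\,x^{-1/2}(x/n)^\beta\Big(\frac1{\cos\pi\beta}-1\Big)+4Y^{-1/2}\\
&\le\pi\psi(x)-x^{-1/2}\Big(\frac{\pi^3\beta^2}{16}-4n^{-1/3}\Big),
\end{align*}
using $(x/n)^\beta\ge1/4$. For large $n$ this is at most $(\pi-\beta^2)\psi(x)$. Take $x=i+1/2$ and apply the Schur test.
\end{proof}

Next we pass from the cube to the torus. The substitution used here is the one behind Chebyshev's bound on the leading coefficient of a polynomial; compare~\cite{V} for several variables.

\begin{Proposition}\label{upper}
If $\nu$ is a signed exchangeable measure on partitions of $[n]$ with $k$ blocks, then
$$\|\nu\|\le4^n\Big(\frac{H_n}\pi\Big)^k\min\Big\{1,\ \frac nk\exp\Big(-\frac{\pi^2(n-k)}{12k^2}\Big)\Big\}\,\|T\nu\|.$$
\end{Proposition}

\begin{proof}
Let $\phi(t)=\cos^2(t/2)=(e^{it}+2+e^{-it})/4$ and
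$$F(t)=f(\phi(t_1),\ldots,\phi(t_k))\prod_j\sin t_j.$$
The change of variables $z_j=\phi(t_j)$ gives
\begin{equation}\label{cov}
\int|F|\,d\sigma=(2/\pi)^k\int_{[0,1]^k}|f|.
\end{equation}
Write $t+s=(t_1+s,\ldots,t_k+s)$, and let $\langle\cdot\rangle$ denote the average over $s\in[0,2\pi)$. For fixed $t$, the function $s\mapsto F(t+s)$ is a trigonometric polynomial of degree at most $n$. Since $f$ is homogeneous of degree $n-k$, its coefficient of $e^{ins}$ has modulus
$$a(t)=4^{-n}2^k|f(e^{it})|.$$
Thus $a(t)\le\langle|F(t+s)|\rangle$. Integrating in $t$ and using~(\ref{cov}), we get
\begin{equation}\label{torus}
\int|f(e^{it})|\,d\sigma\le4^n\pi^{-k}\int_{[0,1]^k}|f|.
\end{equation}
Lemmas~\ref{dict} and~\ref{hardy} now give the bound with the first term of the minimum.

For the second term, let $M(t)=\max_j\phi(t_j)$. Then $M(t+s)=\phi(u)\le e^{-u^2/4}$, where $u\in[0,\pi]$ is the distance on the circle from $-s$ to the nearest $t_j$. The proportion of $s$ with $u\le x$ is at most $kx/\pi$. Hence $\langle u^2\rangle\ge\pi^2/(3k^2)$, and $\langle\log M(t+s)\rangle\le-\pi^2/(12k^2)$. By Jensen's formula and the concavity of the logarithm,
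$$a(t)\le\exp\langle\log|F(t+s)|\rangle\le\exp\Big(-\frac{\pi^2(n-k)}{12k^2}\Big)\Big\langle\frac{|F(t+s)|}{M(t+s)^{n-k}}\Big\rangle.$$
Using $\max_jz_j$ as a radial coordinate, homogeneity also gives
$$\int_{[0,1]^k}\frac{|f(z)|}{(\max_jz_j)^{n-k}}\,dz=\frac nk\int_{[0,1]^k}|f(z)|\,dz.$$
The same change of variables as before shows that the right side of~(\ref{torus}) may be multiplied by the second term of the minimum.
\end{proof}

The increments determine $K$, so both $\|\nu\|$ and $\|T\nu\|$ add over the parts of a measure with different numbers of blocks. Therefore
\begin{equation}\label{signed}
\|\nu\|\le4^n\|T\nu\|\qquad\text{for every signed exchangeable }\nu,
\end{equation}
and $C_n\le4^n$. For large $n$, the constant in Proposition~\ref{upper} is at most
$$4^n\,n\exp\Big(1-\frac k{\pi\log^2n}-\frac{\pi^2n}{12k^2}\Big).$$
Since $k/\log^2n+n/k^2\ge(k/\log^2n)^{2/3}(n/k^2)^{1/3}=n^{1/3}(\log n)^{-4/3}$ for all $k$, the upper bound in Theorem~\ref{main} follows. \\

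We turn to the lower bound. Let $\Delta(z)=\prod_{i<j}(z_i-z_j)$, and let $\Delta_k$ be the maximum of $|\Delta|$ on $[0,1]^k$. Up to sign, $\Delta$ is the determinant of the values at $z_1,\ldots,z_k$ of the monic Chebyshev polynomials of $[0,1]$ of degrees $j=0,\ldots,k-1$. These are bounded by $2\cdot4^{-j}$, so Hadamard's inequality gives
\begin{equation}\label{fekete}
\Delta_k^2\le(4k)^k\,4^{-k(k-1)}.
\end{equation}
In contrast, $|\Delta|^2=k^k$ when the $z_j$ are the $k$-th roots of unity. The key observation is that $z_i-z_j=y_i+\cdots+y_{j-1}$, so $\Delta$ has nonnegative coefficients in the variables $y$.

We also need to add blocks to a measure. If $\nu$ is a signed exchangeable measure on partitions of $[s]$ and $\mu$ is a shape of size $n-s$, let $\nu\oplus\mu$ be the exchangeable measure on partitions of $[n]$ that gives the shape $\lambda\cup\mu$ the mass that $\nu$ gives $\lambda$.

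\begin{Lemma}\label{pad}
We have $\|\nu\oplus\mu\|=\|\nu\|$ and $\|T(\nu\oplus\mu)\|\le\|T\nu\|$.
\end{Lemma}

\begin{proof}
The first claim holds because $\lambda\mapsto\lambda\cup\mu$ is injective. To construct $\nu\oplus\mu$, choose a uniform $s$-subset of $[n]$, transport $\nu$ to it by the increasing bijection, and partition the complement uniformly with shape $\mu$. The increments are obtained by interleaving those of the two parts. Hence $T(\nu\oplus\mu)$ is the image of $T\nu$ under a Markov kernel.
\end{proof}

Let $\gamma=\lceil\log n\rceil$, and let $k$ be the largest integer with $s=k+\gamma k(k-1)\le n$. Then $k=O(\sqrt{n/\log n})$ and $n-\gamma k(k-1)\le k+1+2\gamma k$. Let $\nu$ be the measure on partitions of $[s]$ with $f=\Delta^{2\gamma}$. By Lemma~\ref{dict}, $T\nu$ is a positive measure, with total mass $I\le\Delta_k^{2\gamma}$. On the other hand, evaluating $f$ at the roots of unity gives
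$$\|\nu\|\ge n^{-k}|f|_1\ge n^{-k}k^{k\gamma}.$$
By~(\ref{fekete}),
$$R:=\|\nu\|/I\ge n^{-k}\,4^{\gamma k(k-1)-\gamma k}\ge4^n\exp\big(-O(\sqrt{n\log n})\big).$$
Let $\mu$ consist of $n-s$ ones, and put $\nu'=\nu\oplus\mu-IP_0$. Then $\nu'$ has total mass zero, so it is a multiple of the difference of two exchangeable laws. By Lemma~\ref{pad}, $\|\nu'\|\ge(R-1)I$ and $\|T\nu'\|\le2I$. Hence $C_n\ge(R-1)/2$, and Theorem~\ref{main} is proved. \qed \\

The constant $C_n$ does not change if in~(\ref{Cn}) we allow only restrictions of exchangeable partitions of ${\bf N}$. Indeed, the monomial symmetric polynomials of degree $n$ are linearly independent on the probability vectors of length $n$. So the laws obtained by sampling from these vectors span all signed exchangeable measures. Any such measure of mass zero is then a multiple of the difference of two mixtures of these laws.

\section{Partitions with Almost Independent Increments}

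To prove Theorem~\ref{example} we must perturb $P_\theta$ by a measure of size bounded below, while keeping all probabilities nonnegative. A single polynomial is too concentrated for this. We use instead a space of polynomials whose dimension is a positive fraction of the number of shapes involved.

\begin{Lemma}\label{ideal}
Let $k\ge2$, $L\ge1$, $r\ge0$ and $\gamma\ge k/2$ be integers, and put $s=kL+\gamma k(k-1)+r$. Let $g$ be a real symmetric polynomial in $k$ variables, homogeneous of degree $r$. Let $\nu$ be the measure on partitions of $[s]$ given through~(\ref{Gf}) by
$$G=(z_1\cdots z_k)^L\,\Delta^{2\gamma}\,g.$$
Then $\nu$ is carried by partitions into $k$ blocks of size at least $L$, and
\begin{equation}\label{small}
\|T\nu\|\le s^k\,2^{kr}\,\Delta_k^{2\gamma-k}\,\|\nu\|.
\end{equation}
For every shape $\mu$, the measure $\nu\oplus\mu$ has total mass zero, and induces the zero measure on partitions of any subset with fewer than $\gamma k(k-1)$ elements.
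\end{Lemma}

\begin{proof}
The claim about the support is clear. Expanding $g$ into monomials, we write $G$ as a linear combination of products of $s$ linear forms $z_i$ or $z_i-z_j$ with $i<j$. The absolute values of the coefficients sum to $|g|_1$. Applying $\partial_1\cdots\partial_k$ to one such product gives at most $s^k$ terms. Each is, up to sign, the same product with $k$ factors deleted, so it still contains $\Delta^{2\gamma-k}$. All the linear forms have nonnegative coefficients in $y$ and are at most $1$ on $\Sigma$. Hence $f^\sharp\le s^k|g|_1\Delta_k^{2\gamma-k}$ on $\Sigma$, and Lemma~\ref{dict} gives
$$\|T\nu\|\le s^k|g|_1\Delta_k^{2\gamma-k}.$$

The Mahler measure ${\cal M}(g)=\exp\int\log|g(e^{it})|\,d\sigma$ is multiplicative, and equals $1$ for $z_i$ and for $z_i-z_j$. We use Mahler's inequality~\cite{M}: a polynomial of degree at most $r$ in each of $k$ variables has $|g|_1\le2^{kr}{\cal M}(g)$. It yields
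$$|g|_1\le2^{kr}{\cal M}(g)=2^{kr}{\cal M}(G)\le2^{kr}|G|_1=2^{kr}\|\nu\|,$$
which proves~(\ref{small}).

Finally, $G$ vanishes to order at least $\gamma k(k-1)$ at $(1,\ldots,1)$. So $\sum_\bb m(\bb)A(\bb)=0$ for every polynomial $A$ of smaller degree. Consider a uniform partition with block sizes $\bb\cup\mu$. By the formula for sampling without replacement, the probability that it induces a given partition on a given $j$-set is a polynomial in $\bb$ of degree at most $j$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{example}]
Let $\tau_k=\Delta_k^{2/(k(k-1))}$. By~(\ref{fekete}), $\tau_k\le(4k)^{1/(k-1)}/4$, so we can fix $k\ge2$ with $\tau_k<1/\rho$. Then fix $\eta>0$ so small that
\begin{equation}\label{eta}
(k+2)\eta<1-\alpha,\qquad4^{k\eta}\,\tau_k^{1-(k+2)\eta}<1/\rho.
\end{equation}
Below, $n$ is large and $c_1,c_2,c_3$ are positive constants depending only on $\theta,k,\eta$. Put
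$$L=\lceil\eta n\rceil,\qquad\gamma=\Big\lfloor\frac{n-(k+2)L}{k(k-1)}\Big\rfloor.$$
For $n-L<s\le n$, the integer $r=s-kL-\gamma k(k-1)$ lies between $L$ and $2L+k^2$. So the constant in~(\ref{small}) is at most
$$\epsilon_n=n^k\,2^{k(2L+k^2)}\,\Delta_k^{2\gamma-k}.$$
By~(\ref{eta}), $\lim\epsilon_n^{1/n}<1/\rho$ and $\gamma k(k-1)>\alpha n$.

Fix such an $s$, and let $\Lambda_s$ be the set of shapes of size $s$ with $k$ parts, all at least $L$. Write the mass that a measure from Lemma~\ref{ideal} gives to $\lambda\in\Lambda_s$ as $h(\lambda)w(\lambda)$, with $w$ as in~(\ref{ewens}). As $g$ varies, the functions $h$ form a vector space $W$. Its dimension is the number of partitions of the integer $r$ into at most $k$ parts, so
$$\dim W\ge\frac1{k!}\binom{r+k-1}{k-1}\ge c_1n^{k-1}.$$
Let $h_s$ be an extreme point of the polytope $\{h\in W:|h|\le1\}$. Then $|h_s|=1$ at no fewer than $\dim W$ shapes. Otherwise a nonzero element of $W$ would vanish at all these shapes, and a small multiple of it could be added to $h_s$ with either sign. Since $w\ge\theta^kn^{-k}/k!$ on $\Lambda_s$, the measure $\nu_s$ corresponding to $h_s$ satisfies
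\begin{equation}\label{big}
\|\nu_s\|\ge c_2/n.
\end{equation}

Now define
\begin{equation}\label{defP}
P=P_\theta+\frac1{Z_n}\sum_\mu w(\mu)\,(\nu_{n-|\mu|}\oplus\mu),
\end{equation}
where $\mu$ ranges over the shapes of size $|\mu|<L$ with at most $\sqrt n$ parts, the empty shape included. The parts of $\lambda\in\Lambda_{n-|\mu|}$ are at least $L$ and those of $\mu$ are smaller. Hence the summands have disjoint supports, and $w(\lambda\cup\mu)=w(\lambda)w(\mu)$. Thus~(\ref{defP}) multiplies the probability of the shape $\lambda\cup\mu$ by $1+h_{n-|\mu|}(\lambda)\in[0,2]$. Each summand has mass zero, so $P$ is an exchangeable probability law. Property~(ii) follows from Lemma~\ref{ideal}.

By Lemmas~\ref{pad} and~\ref{ideal} and the disjointness of the supports,
$$\|TP-TP_\theta\|\le\epsilon_n\|P-P_\theta\|\le\epsilon_n.$$
The difference $TP-TP_\theta$ is carried by sequences $x$ with $x_1=1$ and at most $k+\sqrt n$ ones. For such $x$, independence gives
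$$TP_\theta(x)=\prod_{i=1}^{n-1}\frac i{\theta+i}\prod_{i\ge2:\,x_i=1}\frac\theta{i-1}\ \ge\ e^{-O(\sqrt n\log n)}.$$
Since $\lim\epsilon_n^{1/n}<1/\rho$, this proves~(i).

For~(iii), note that $\sum_{|\mu|<L}w(\mu)=\sum_{j<L}Z_j$ is of order $n^\theta$, while $Z_n$ is of order $n^{\theta-1}$. Without the bound on the number of parts of $\mu$, the sum in~(\ref{defP}) would therefore, by~(\ref{big}), contribute at least $c_3$ to $\|P-P_\theta\|$. The omitted terms contribute at most $P_\theta(K>\sqrt n)$, which tends to $0$ because $\E K=O(\log n)$. So $\tv(P,P_\theta)\ge c_3/3$.

For any $\theta'\in[0,\infty]$, the density of $P_{\theta'}$ with respect to $P_\theta$ is a function of $K$, hence of the increments. Therefore
$$\tv(P_{\theta'},P_\theta)=\tv(TP_{\theta'},TP_\theta)\le\tv(P_{\theta'},P)+\rho^{-n}.$$
By the triangle inequality, $c_3/3\le2\tv(P,P_{\theta'})+\rho^{-n}$. This gives~(iii) with $\delta=c_3/7$.
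\end{proof}

Nacu's proof of the characterization compares the probabilities of sequences with a single zero, and these are usually far smaller than $4^{-n}$. For Theorem~\ref{stable} we use a relation among second moments instead.

\begin{Lemma}\label{three}
For an exchangeable partition of $[n]$ and $2\le i<n$,
$$2\,\E X_{i-1}X_{i+1}=\E X_{i-1}X_i+\E X_iX_{i+1}.$$
\end{Lemma}

\begin{proof}
The claim is that the pattern $(X_{i-1},X_i,X_{i+1})=101$ has half the total probability of the patterns $110$ and $011$. All three patterns require that exactly two new blocks start among $i-1,i,i+1$. This can happen in two ways, each invariant under permutations of these three elements. If one of the three joins an older block, the patterns have conditional probabilities $1/3,1/3,1/3$. If two of the three share a new block, then $101$, $110$, $011$ have conditional probabilities $1/3,2/3,0$. The claim holds in both cases.
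\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Let $\epsilon=\Dind(P)$, attained by a product law with means $v_i$. Put $u_i=\E X_i$ and $u=u_2$. Then $|u_i-v_i|\le\epsilon$, and $|\E X_iX_j-u_iu_j|\le3\epsilon$ for $i\ne j$. By Lemma~\ref{three},
\begin{equation}\label{approx}
|2u_{i-1}u_{i+1}-u_{i-1}u_i-u_iu_{i+1}|\le12\epsilon,\qquad2\le i<n.
\end{equation}
Exchangeability shows that $u_i$ is nonincreasing, and that
\begin{equation}\label{oneblock}
\Dcrp(P)\le\tv(P,P_0)=P(K>1)\le nu.
\end{equation}
If $u^2\le144n^4\epsilon$, then~(\ref{stab}) follows from~(\ref{oneblock}) and $C_n\ge1$. Assume from now on that $u^2>144n^4\epsilon$.

Let $\theta=u/(1-u)\in(0,\infty]$ and $t_i=1+(i-1)/\theta$. The increments of $P_\theta$ have means $1/t_i$, and $1/u\le t_i\le n/u$ for $2\le i\le n$. Put $A=288n^3\epsilon/u^3$, so that $An^2/2\le n/u$. We prove by induction that
\begin{equation}\label{induct}
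u_i>0\qquad\text{and}\qquad|1/u_i-t_i|\le Ai^2/2.
\end{equation}
For $i=1,2$ the difference is zero. Suppose that~(\ref{induct}) holds up to $i$, where $2\le i<n$. Then $u_j\ge u/(2n)$ for $j\le i$, and so $12\epsilon\le u_{i-1}u_i/3$. Now~(\ref{approx}) gives $u_{i+1}\ge u_i/3\ge u/(6n)$. Dividing~(\ref{approx}) by the product of the three means, we obtain
$$\Big|\frac1{u_{j+1}}-\frac2{u_j}+\frac1{u_{j-1}}\Big|\le12\epsilon\Big(\frac{2n}u\Big)^2\,\frac{6n}u=A,\qquad2\le j\le i.$$
As $t_j$ is affine in $j$, summing twice proves~(\ref{induct}) for $i+1$.

For $i\ge2$ we have $u_i/t_i\le u^2$, so~(\ref{induct}) gives $|u_i-1/t_i|\le144n^5\epsilon/u$. Comparing the two product laws one coordinate at a time,
$$\tv(TP,TP_\theta)\le\epsilon+\sum_{i=1}^n|v_i-1/t_i|\le146n^6\epsilon/u.$$
Hence $\Dcrp(P)\le146n^6C_n\epsilon/u$. Multiplying by~(\ref{oneblock}) proves~(\ref{stab}).

By Theorem~\ref{main}, $n^7C_n4^{-n}\to0$. So the supremum in the statement tends to $0$ when $\rho\ge4$. When $\rho<4$, Theorem~\ref{example} shows that it stays bounded away from $0$.
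\end{proof}

\section{Other Forms of Instability}\label{more}

The constant $\delta$ in Theorem~\ref{example} is small when $\rho$ is near $4$. If we accept a worse exponential rate, the distance can be as close to $1$ as we like. The example is essentially a Chinese Restaurant Process whose largest block is made to have size divisible by a given integer.

\begin{Proposition}\label{singular}
For $0<\theta<\infty$ and $0<\delta<1$ there is $\rho>1$ with the following property. For all large $n$, some exchangeable law $P$ on partitions of $[n]$ has $\tv(TP,TP_\theta)\le\rho^{-n}$ and $\Dcrp(P)\ge\delta$.
\end{Proposition}

\begin{proof}
Realize $P_\theta$ by sampling labels $\xi_1,\ldots,\xi_n$ independently from Poisson--Dirichlet frequencies $V_1>V_2>\cdots>0$, as in~\cite{JP2}. Let $N$ be the number of labels equal to $1$. Fix an integer $\ell\ge2$ and $0<\eta<1/2$. Put $\omega=e^{2\pi i/\ell}$, $B=\{V_2\ge\eta\}$ and
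$$h=1_B\,(\ell\,1_{\{\ell\mid N\}}-1)=1_B\sum_{r=1}^{\ell-1}\omega^{rN}.$$

Let ${\cal G}$ be generated by the frequencies, the increments, and the labels $\xi_j$ with $X_j=1$. Given ${\cal G}$, the other labels are independent, each drawn from the labels seen before it in proportion to their frequencies. Suppose that $B$ holds, that the labels $1$ and $2$ both occur by time $n/2$, and that $K\le n/4$. Then at least $n/4$ of the other labels equal $1$ with a conditional probability $x\in[\eta,1-\eta]$. For these $x$ and $1\le r<\ell$, the numbers $|1-x+x\omega^r|$ are bounded by a constant less than $1$. So $\E(h\mid{\cal G})$ is exponentially small on this event. The rest of $B$ has exponentially small probability, because $V_1,V_2\ge\eta$ on $B$ and $\E2^K$ grows polynomially. Hence $\E|\E(h\mid{\cal G})|\le e^{-cn}$ for some $c>0$ and all large $n$.

Let $P$ be the law of the partition after reweighting by $(1+h)/(1+\E h)\ge0$. It is exchangeable because $h$ is symmetric in the labels, and $\tv(TP,TP_\theta)\le2e^{-cn}$ for large $n$. The weight is bounded, so under both measures the largest block has size $N$ with probability $1-o(1)$. The event $\{\ell\mid N\}$ has probability at least $\Pr(B)-o(1)$ after reweighting, and at most $1/\ell+\Pr(B^c)+o(1)$ before. Taking $\ell$ large and $\eta$ small, we can make the overlap $\zeta=\sum\min(P,P_\theta)=1-\tv(P,P_\theta)$ smaller than any given positive number for all large $n$.

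Finally, write $P_{\theta'}=\varphi(K)P_\theta$. For $M\ge1$, Markov's inequality gives
$$\sum\min(P,P_{\theta'})\le P(\varphi(K)>M)+M\zeta\le1/M+2e^{-cn}+M\zeta.$$
With $M=\zeta^{-1/2}$ we get $\Dcrp(P)\ge1-2\sqrt\zeta-2e^{-cn}$.
\end{proof}

Our results also have a statistical form. Fix $0<\theta<\infty$, and suppose that we observe independent copies of the increments of an exchangeable partition of $[n]$. Let $N_n(\delta)$ be the least number of copies with which some test distinguishes $P_\theta$ from every exchangeable $P$ with $\tv(P,P_\theta)\ge\delta$, both error probabilities being at most $1/3$. If we could see the partitions themselves, $e^{O(\sqrt n)}$ copies would suffice, since there are only that many shapes.

\begin{Proposition}\label{test}
For each fixed $0<\delta<1$ we have $N_n(\delta)\le16^{n+o(n)}$. For each $1<\rho<4$ there is $\delta>0$ such that $N_n(\delta)\ge\rho^{2n}/3$ for all large $n$.
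\end{Proposition}

\begin{proof}
Let $J$ be the set of binary sequences of length $n$ with at most $\sqrt n$ ones, so $|J|=e^{o(n)}$. Suppose that $\tv(P,P_\theta)\ge\delta$. Since $P_\theta(K>\sqrt n)\to0$, for large $n$ the part of $P-P_\theta$ on $\{K\le\sqrt n\}$ has norm at least $\delta/2$. By~(\ref{signed}),
$$\sum_{x\in J}|TP(x)-TP_\theta(x)|\ge4^{-n}\delta/2.$$
The empirical law of $N$ copies has expected $\ell^1$ error at most $\sqrt{|J|/N}$ on $J$. Comparing it with $TP_\theta$ gives the upper bound.

For the law in Theorem~\ref{example}, the $\chi^2$ divergence of $N$ copies of $TP$ from $N$ copies of $TP_\theta$ is at most $(1+\rho^{-2n})^N-1$. A successful test requires total variation distance at least $1/3$, hence divergence at least $4/9$. So $N\ge\rho^{2n}\log(13/9)\ge\rho^{2n}/3$.
\end{proof}

We close by showing that no exponential bound holds in the full generality of Nacu's first theorem. Let $B_n$ be the number of partitions of $[n]$; recall that $B_n^{1/n}\sim n/(e\log n)$.

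\begin{Proposition}\label{pe}
The smallest constant for which~(\ref{Cn}) holds for all partially exchangeable laws lies between $2^{-n}B_n$ and $2^nB_n$.
\end{Proposition}

\begin{proof}
The identities~(\ref{nacu}) hold for every signed partially exchangeable $\nu$. They show that $p(\bb)$ is obtained by expanding
$$x^{\bb-1}=s_1^{b_1-1}\prod_{j\ge2}(s_j-s_{j-1})^{b_j-1}$$
and replacing each monomial $s^{\bd-1}$ by $q(\bd)$. Hence $|p(\bb)|\le2^n\|T\nu\|$, and summing over all partitions gives the upper bound.

There are $2^{n-1}$ possible lists of block sizes, and the list $(n)$ belongs to just one partition. So some $\bb\ne(n)$ is the list of at least $2^{1-n}B_n$ partitions. Choose $\nu$ with $q(\bb)=1$, $q((n))=-1$ and $q=0$ elsewhere. It has total mass zero, and $\|T\nu\|=2$. The coefficient of $s^{\bb-1}$ in the expansion above is $1$, so $p(\bb)=1$ and $\|\nu\|\ge2^{1-n}B_n$.
\end{proof}

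\end{document}
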